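# Synthesis for Expected Secret-Revelation Cost Against a Less Informed Intruder: Solvable with Private Randomization, Unsolvable Without

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study supervisory control of a finite stochastic discrete-event system against a passive intruder that knows the supervisor. Whenever the intruder learns that the system is or was at a secret state, a cost is charged. It is a fixed, computable, nonzero, non-increasing function of the delay. It need not vanish, so infinite-step opacity is covered. Controllable events may be unobservable.

Suppose that the supervisor sees every event that the intruder sees and may randomize privately. We prove that finiteness of the optimal expected total cost is decidable. When the optimum is finite, we compute it to any precision and synthesize a near-optimal finite-state supervisor. The same holds for deterministic supervisors when both parties see the same events. In all remaining cases, finiteness is undecidable. We also prove that enforcing infinite-step opacity by a deterministic supervisor becomes undecidable when a single observable event is hidden from the intruder.

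**Index Terms:** Opacity, supervisory control, stochastic discrete-event systems, optimal control, decidability.

## I. Introduction

An eavesdropper may learn a secret long after the event, because later observations can rule out every innocent explanation of earlier ones. Infinite-step opacity [2] requires that this never happen. It is hard to enforce by control, since what the intruder will learn about the present depends on decisions that have not yet been made.

Xie, Yin and Li [1] solved this enforcement problem without assuming that controllable events are observable. They also priced each revelation by its delay and minimized the worst-case total, for cost functions that reach zero after finitely many steps. They proposed the expected cost in stochastic systems as the next problem.

In [1], supervisor and intruder see the same events, so the intruder can reconstruct every control decision. A supervisor often has internal sensors or private random bits. The intruder must then consider what the supervisor would have done on other histories. The cost of one run depends on the whole supervisor, and the problem is no longer a partially observable Markov decision process (POMDP) with a given cost.

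In this paper, we determine for which relations between the two observations the expected-cost problem is solvable. Let $\Sigma_o$ and $\Sigma_a$ be the events seen by the supervisor and the intruder. The answer is the same for every computable, nonzero, non-increasing cost function.

| Supervisors | $\Sigma_a=\Sigma_o$ | $\Sigma_a\subsetneq\Sigma_o$ | $\Sigma_a\not\subseteq\Sigma_o$ |
|---|---|---|---|
| Deterministic | solvable (Thm. 1) | undecidable (Thm. 4) | undecidable (Thm. 5) |
| Randomized | solvable (Thm. 2) | solvable (Thm. 2) | undecidable (Thm. 5) |

Here "undecidable" refers to the existence of a supervisor with finite expected cost. There are two main contributions.

- **A synthesis algorithm for randomized supervisors when $\Sigma_a\subseteq\Sigma_o$.** We show that the behaviors of all finite-cost supervisors form a regular language, and that a supervisor can keep all of them plausible at arbitrarily small expense. This fixes the intruder's knowledge. We then solve the remaining undiscounted problem, in which unboundedly many past instants may await revelation.
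- **Undecidability for deterministic supervisors when one event is hidden from the intruder.** This applies to the expected cost and to both problems of [1]: enforcing infinite-step opacity and achieving finite worst-case cost.

Several earlier works are related. Dubreil et al. [4] treat current-state opacity against a less informed intruder, and Saboori and Hadjicostis [3] treat infinite-step opacity. Both assume that controllable events are observable. As in [4], we use closure under union and pair the supervisor's information with the intruder's. In [5], [6], the intruder does not know the supervisor in advance. Nondeterministic supervisors for current-state opacity appear in [7]. The closest quantitative work is that of Bérard, Haddad and Lefaucheux [9], who minimize the probability of disclosure for a controller that sees the state. We take from them the idea of adding behaviors with small probability.

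Undiscounted POMDP values cannot be approximated in general [10]. Approximation is possible for strictly positive costs [11] and for the minimal probability of reaching a bad state [12]. Section IV builds on two known observations. Safety with probability close to one forces sure safety [13], and eventual safety with positive probability amounts to reaching a surely safe situation [14]. Our lower bounds use tilings [16], Mayr's argument for lossy counters [17], and a construction of Gimbert and Oualhadj [18]. The role of the number of indistinguishable histories under deterministic strategies was observed in [20].

Section II gives the model and Section III the problem. Section IV treats delayed costs when the intruder's knowledge is fixed. Section V presents the synthesis algorithm, Section VI proves undecidability, and Section VII concludes.

## II. Preliminary

### A. System Model

A plant is a finite deterministic automaton $G=(X,\Sigma,\delta,x_0)$ with a positive rational weight on each transition. The controllable events form a set $\Sigma_c$, unrelated to $\Sigma_o$ and $\Sigma_a$. The control decisions are
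$$\Gamma=\{\gamma\subseteq\Sigma:\Sigma\setminus\Sigma_c\subseteq\gamma\}.$$
Under $\gamma$, the next event is drawn among the events of $\gamma$ defined at the current state, in proportion to their weights, as in [15]. If there is none, the run stops.

A decision is issued initially and after each event of $\Sigma_o$. A *step* $(\gamma,\sigma)$ consists of a decision and the next such event. If no such event ever follows, we set $\sigma=\sharp$ and move to a dummy state that repeats $\sharp$. The intruder does not see $\sharp$. A step is a *tick* if $\sigma\in\Sigma_a$.

Let $M_{\gamma\sigma}(x,x')$ be the probability that a step from $x$ under $\gamma$ ends with $\sigma$ at $x'$. These are computable rationals. Let $p$ be the least positive one, and put
$$f_{\gamma\sigma}(B)=\{x':M_{\gamma\sigma}(x,x')>0\text{ for some }x\in B\}.$$
A *history* $h$ is a finite sequence of steps, and $f_h$ is the corresponding composition.

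A *randomized supervisor* $S$ maps histories to distributions on $\Gamma$. Its residual after $h$ is $S^h(h')=S(hh')$. It is *deterministic* if all these distributions are point masses, in which case it is a function of the observed events alone. It is *finite-state* if it is implemented by a finite automaton, with private coins in the randomized case.

### B. Secret and Intruder

Let $X_S\subseteq X$ be the secret states, and let $P_a$ be the projection onto $\Sigma_a$. A *path* is a pair $(x,s)$ such that $\delta(x,s)$ is defined. An intruder that regards a prefix-closed set $L$ of paths as possible forms the delayed estimates
$$\hat X_L(\alpha'\mid\alpha)=\{\delta(x,s):(x,st)\in L,\ P_a(s)=\alpha',\ P_a(st)=\alpha\}.$$

The intruder knows $S$ but sees neither its coins nor its decisions. It therefore uses the set $L(S)$ of paths from $x_0$ that have positive probability under $S$. The closed loop is *infinite-step opaque* if $\hat X_{L(S)}(\alpha'\mid\alpha)\not\subseteq X_S$ for every possible observation $\alpha$ and every prefix $\alpha'$ of it.

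## III. Expected-Cost Privacy-Enforcing Control Problem

Fix a computable non-increasing function $C:\mathbb N\to\mathbb Q_{\ge0}$ with $C(0)>0$. Let $K=\sup\{k:C(k)>0\}$, which may be infinite. The algorithms below use $K$ and a program for $C$.

Let $\alpha$ be a finite or infinite observation, with prefixes $\alpha_0,\alpha_1,\dots$ indexed by length. Instant $i$ is *revealed with delay* $k_i$ if $k_i$ is the least $k$ such that $\hat X_L(\alpha_i\mid\alpha_{i+k})\subseteq X_S$. Following [1], define
$$\mathrm{Cost}_L(\alpha)=\sum_{i\text{ revealed}}C(k_i),\qquad J(S)=\mathbb E_S\big[\mathrm{Cost}_{L(S)}\big].$$
Enlarging $L$ can only postpone or prevent revelations, so
$$L\subseteq L'\ \Longrightarrow\ \mathrm{Cost}_{L'}\le \mathrm{Cost}_L.\tag{1}$$
Let $J^*$ be the infimum of $J$ over the chosen class of supervisors, deterministic or randomized.

**Problem 1.** Given the plant and a rational $\varepsilon>0$, decide whether $J^*$ is finite and whether it is zero. If it is finite, compute it within $\varepsilon$ and synthesize a finite-state supervisor of the class with $J(S)\le J^*+\varepsilon$.

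**Example 1.** Consider the plant $0\xrightarrow{a}1\xrightarrow{u}2\xrightarrow{a}3\xrightarrow{a}4$ with $\Sigma_o=\Sigma_a=\{a\}$, $\Sigma_c=\{u\}$, $X_S=\{1,3,4\}$ and $C(0)=1$. Disabling $u$ reveals instant 1 and costs 1. Enabling $u$ reveals instants 2 and 3 and costs 2. Enabling it with probability $\eta>0$ costs $2\eta$, because instant 1 is then never revealed. Thus $J$ is discontinuous, and the randomized optimum 0 is not attained.

## IV. Records and Their Flow

This section treats the case where a fixed finite-state rule determines whether each instant has been revealed.

### A. Notion of Record System

**Definition 1.** A *record system* over $G$ has two parts.

1. The *guard* is a finite deterministic automaton over steps, with states $Q$ and initial state $q_0$. Each $q$ has a nonempty set of allowed decisions and a set $B(q)$ of plant states, with $B(q_0)=\{x_0\}$. The successor $q'$ under $(\gamma,\sigma)$ exists exactly when $\gamma$ is allowed and $f_{\gamma\sigma}(B(q))\neq\emptyset$. In that case $B(q')=f_{\gamma\sigma}(B(q))$. The guard carries a flag that is set initially and after a tick, and unset after other steps.
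2. There is a finite set $\Omega$ of *values* containing a distinguished value $\emptyset$. There are initial values $\omega(q,\gamma)\in\Omega$, and an update map on $\Omega$ for each tick transition of the guard.

A step from a flagged state first opens a *record* of value $\omega(q,\gamma)$ and age 0. Every tick then updates all open records and increases their ages by one. As soon as a record has value $\emptyset$, it is *exposed*: the cost $C(\text{age})$ is charged and the record is discarded.

At most one record opens per step, and open records have distinct ages. A *strategy* is a supervisor that uses only allowed decisions. Let $V$ be the infimum of the expected total charge from $(q_0,x_0)$. The charge is a fixed function of the steps, and a randomized strategy is a mixture of deterministic ones. Deterministic strategies therefore suffice in this section.

We may assume that $C$ is positive everywhere. If $K$ is finite, store the age in the value, and send records older than $K$ to a value that is never exposed. Then replace $C(k)$ by $C(K)$ for $k>K$.

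Let $W_0$ be the set of guard states $q$ for which one strategy, started with no open records, has finite expected charge from every $x\in B(q)$.

### B. Quiet Information-States

Let $W\subseteq Q$. An allowed decision at $q$ is *$W$-safe* if all its successors lie in $W$. Suppose that each state of $W$ has such a decision.

An *information-state* is a triple $(q,D,F)$ with $D\subseteq\Omega\setminus\{\emptyset\}$ and $F\subseteq B(q)$. The set $D$ lists the record values to be protected, and $F$ is a guess about the plant state. Let $N$ be the number of triples.

A step adds the value of any new record to $D$, updates $D$ if it is a tick, and replaces $F$ by $f_{\gamma\sigma}(F)$. The step is *loud* if one of these tracked values is or becomes $\emptyset$.

Consider the finite safety game on triples with $q\in W$. The supervisor picks a $W$-safe $\gamma$, and an opponent picks $\sigma$ with $f_{\gamma\sigma}(F)\ne\emptyset$. The supervisor loses at a loud step. Call its winning positions *quiet*; they include those with $F=\emptyset$. The attractor computation yields the quiet triples and a positional winning strategy. It also gives the following fact.

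$(\ast)$ *If $q\in W$ and $(q,D,F)$ is not quiet, then for each deterministic $W$-safe strategy there is an $x\in F$ from which a loud step occurs within $N$ steps with positive probability.*

Any such probability is at least $p^N$.

Call $W$ *good* if it also has the following property. For all $q\in W$ and $x\in B(q)$, some route of $W$-safe decisions and positive-probability transitions leads from $(q,x)$ to a pair $(q',x')$ such that $(q',\emptyset,\{x'\})$ is quiet.

**Lemma 1.** For a good $W$, one can compute a deterministic finite-state $W$-safe strategy $\Phi$ and a number $H$ as follows. The strategy can be started at any quiet triple $(q,D,F)$, and:

1. from every $x\in B(q)$, the records opened from then on have expected charge at most $C(0)H$;
2. from every $x\in F$, no such record is exposed, nor is any old record whose value at the start lies in $D$.

*Proof.* We build $\Phi$ from three procedures.

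A *watch* plays the winning strategy from a quiet triple and fails when $F$ becomes empty. Before it fails, no step is loud. If the plant state belongs to $F$, it never fails.

An *attempt* for $(q,x)$ issues the decisions of a fixed route given by goodness. It fails if an observation departs from that route. If the route is completed, the attempt continues as a watch from $(q',\emptyset,\{x'\})$.

A *round* starting at $q$ lists $B(q)=\{x_1,\dots,x_r\}$. It maintains the sets $F_j=f_h(\{x_j\})$, where $h$ is the history since the round began. For $j=1,\dots,r$ in turn, it makes an attempt for the current guard state and the least element of $F_j$, skipping $j$ if $F_j$ is empty. It moves on only when the attempt fails. After index $r$, a new round begins.

The strategy $\Phi$ runs a watch from the given triple and starts a round when that watch fails. If $F=\emptyset$, it starts a round at once.

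The plant and $\Phi$ form a finite Markov chain. Call a state of this chain *settled* if $\Phi$ is in a watch whose probability of ever failing is zero. We claim that a settled state is reachable from every state.

Suppose that none is reachable from some state. Then every watch or attempt reachable from it can fail. Hence the chain can reach the start of a round, say with plant state $x_j$. It can then reach the turn of index $j$ along some history $h$. The set $F_j$ is nonempty, since it contains the plant state. Let $x$ be its least element. By the definition of $F_j$, the same history $h$ can occur from $x_j$ and end at $x$. The plant can then follow the attempt's route to $(q',x')$, where the watch is settled. This is a contradiction.

Let $\tau$ be the number of steps until a settled state is reached. Its expectation is finite and computable from each state; let $H$ be the largest. No record opened from time $\tau$ on is exposed, and at most $\tau$ records open earlier. This gives 1). If $x\in F$, the first watch never fails, which gives 2). ∎

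**Lemma 2.** $W_0$ is the largest good set. In particular, it is computable.

*Proof.* Every good set lies in $W_0$, by Lemma 1 with $D=F=\emptyset$.

Let a deterministic strategy $\pi$ witness $q\in W_0$. After any possible history $h$, each state of $f_h(B(q))$ has positive probability from some state of $B(q)$. So $\pi^h$ has finite expected charge from each of them. Thus $\pi$ is $W_0$-safe.

Fix $x\in B(q)$, and suppose that the route required for goodness does not exist. Then $(q',\emptyset,\{x'\})$ is not quiet for any pair reached under $\pi$. Divide time into blocks of $N$ steps. By $(\ast)$, in each block a record is opened and exposed with probability at least $p^N$. It costs at least $C(N)>0$. The expected charge is therefore infinite, a contradiction. ∎

### C. Approximating the Optimal Charge

From now on $W=W_0$.

**Proposition 1.** It is decidable whether $V$ is finite and whether it is zero. If it is finite, then for each rational $\varepsilon>0$ one can compute a number $u\le V+\varepsilon$ and a deterministic finite-state strategy with expected charge at most $u$.

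*Proof.* We have $V<\infty$ exactly when $q_0\in W$. Assume this. If $(q_0,\emptyset,\{x_0\})$ is quiet, then $V=0$ by Lemma 1. Otherwise $V\ge C(N)p^N$ by $(\ast)$, since strategies of finite charge are $W$-safe.

*Lower bounds.* Let $V_t$ be the least expected charge in the first $t$ steps. It is computable and non-decreasing in $t$. The deterministic strategies form a compact space. Those whose $t$-step charge is at most $\sup_s V_s$ form a decreasing sequence of nonempty closed sets. By monotone convergence, a strategy $\pi$ in their intersection has total expected charge at most $\sup_sV_s$. Hence $V_t\uparrow V$ and $\pi$ is optimal.

*Upper bounds.* For a history $h$, let $w_h(\omega)$ be the sum of $C(\text{age})$ over the open records of value $\omega$. A *certificate of depth $t$* consists of a deterministic strategy for $t$ steps and a quiet triple $(q_h,D_h,F_h)$ for each resulting history $h$, where $q_h$ is the guard state after $h$. Writing $x_t$ for the plant state after $t$ steps, define its bound by
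$$u=\mathbb E[\text{charge in the first }t\text{ steps}]+\mathbb E\sum_{\omega\notin D_h}w_h(\omega)+C(0)(t+H)\Pr(x_t\notin F_h).\tag{2}$$

Follow the certificate and then run $\Phi$ from its triple. If $x_t\in F_h$, only old records with values outside $D_h$ can still be exposed. Otherwise the old records cost at most $C(0)t$, and the new ones cost at most $C(0)H$ in expectation. So this finite-state strategy has expected charge at most $u$.

*The upper bounds approach $V$.* Fix $\lambda>0$. The series $\sum_k(C(k)-C(k+N))$ has nonnegative terms and sum at most $NC(0)$. Choose $k_0$ so that its tail from $k_0$ is at most $\lambda/2$, and put
$$\kappa=\min\{\lambda/2,\ C(k_0+N)\}>0.$$
For any finite set $A$ of ages,
$$\sum_{k\in A}C(k)\ge\lambda\ \Longrightarrow\ \sum_{k\in A}C(k+N)\ge\kappa.\tag{3}$$
Indeed, an age below $k_0$ contributes at least $C(k_0+N)$. If there is no such age, the shift by $N$ loses at most $\lambda/2$.

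Form a certificate from the first $t$ steps of the optimal $\pi$. Let $D_h=\{\omega:w_h(\omega)\ge\lambda\}$. Let $F_h$ consist of the states of $B(q_h)$ from which $\pi^h$, starting with $D_h$, makes no loud step within $N$ steps. This triple is quiet by $(\ast)$.

From a state outside $F_h$, a loud step occurs within $N$ steps with probability at least $p^N$. If it exposes a new record, it costs at least $C(N)\ge\kappa$. Otherwise it simultaneously exposes all old records that had some value $\omega\in D_h$, and it costs at least $\kappa$ by (3).

Let $c_t$ be the expected charge of $\pi$ in the $N$ steps after time $t$. We have shown that $c_t\ge\kappa p^N\Pr(x_t\notin F_h)$. Hence
$$u\le V+|\Omega|\lambda+\frac{C(0)}{\kappa p^N}(t+H)c_t.$$
Since $\sum_tc_t\le NV<\infty$ and the harmonic series diverges, $\liminf_t(t+H)c_t=0$. As $\lambda$ was arbitrary, the bounds (2) have infimum $V$.

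There are finitely many certificates of each depth, and their bounds are computable rationals. Increase $t$ until some certificate of depth at most $t$ satisfies $u\le V_t+\varepsilon$. This search terminates and gives the required strategy. ∎

## V. Solving the Synthesis Problem

### A. Deterministic Supervisors with Common Observations

**Theorem 1.** If $\Sigma_a=\Sigma_o$, Problem 1 is solvable for deterministic supervisors.

*Proof.* Let the guard store $B=f_h(\{x_0\})$ and the flag, and let it allow every decision. A record starts as the set of non-secret states reachable from $B$ by unobservable strings over $\gamma$. It is updated by $f_{\gamma\sigma}$.

Under a deterministic supervisor, strings with the same observation receive the same decisions. So the record of instant $i$ is nonempty exactly when some string consistent with the present observation was at a non-secret state during instant $i$. The total charge is therefore $\mathrm{Cost}_{L(S)}$, and Proposition 1 applies. ∎

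### B. Permission Tables

For the rest of this section, $\Sigma_a\subseteq\Sigma_o$ and supervisors are randomized. The set $L(S)$ now depends on decisions made on other histories. We remove this dependence.

A *context* $E$ is a set of nonempty sets of plant states. It describes which state estimates the supervisor may hold, from the intruder's point of view, immediately after a tick.

**Definition 2.** A *table* $T$ assigns to each context $E$ a set $T(E)$ of pairs $(B,\gamma)$. For $a\in\Sigma_a$, put
$$E\cdot a=\{f_{\gamma a}(B):(B,\gamma)\in T(E)\}\setminus\{\emptyset\}.$$
The *nodes* are the pairs $(E,B)$. The initial node is $(E_0,\{x_0\})$, where $E_0=\{\{x_0\}\}$. A decision $\gamma$ is allowed at $(E,B)$ if $(B,\gamma)\in T(E)$. An allowed step with $B'=f_{\gamma\sigma}(B)\ne\emptyset$ leads to $(E\cdot\sigma,B')$ if it is a tick, and to $(E,B')$ otherwise. A supervisor *obeys* $T$ if it uses only allowed decisions.

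There are finitely many tables. Call $T$ *total* if each reachable node allows a decision. For a total table, let $L_T$ be the path set of the supervisor that draws uniformly among allowed decisions. It contains the path set of every obeying supervisor.

The set $L_T$ is generated by a finite nondeterministic automaton whose states consist of a node, a decision and a plant state. This gives a record system $R_T$.

- The guard stores the node, the flag, and the set $I$ of automaton states consistent with the intruder's observation.
- A record starts as the set of members of $I$ whose plant state is non-secret.
- On a tick $a$, a value $A$ becomes the set of states reachable from $A$ by strings with projection $a$.

A record is empty exactly when its instant is revealed with respect to $L_T$. Hence the total charge in $R_T$ is $\mathrm{Cost}_{L_T}$. Write $V(T)$ for the optimum of $R_T$.

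Call a total table *valid* if all reachable guard states of $R_T$ lie in its set $W_0$. Validity is decidable by Lemma 2. The next proposition is the main structural step.

**Proposition 2.** If $J^*<\infty$, there is a valid table that is obeyed by every supervisor with finite expected cost.

*Proof.* A *plan* is a pair $(B,\pi)$ consisting of a nonempty starting set and a supervisor. For a family $\mathcal F$ of plans, let $L(\mathcal F)$ consist of the paths that have positive probability under some $(B,\pi)\in\mathcal F$ from some $x\in B$. Call $\mathcal F$ *sound* if
$$\mathbb E_{x,\pi}\big[\mathrm{Cost}_{L(\mathcal F)}\big]<\infty\qquad\text{for all }(B,\pi)\in\mathcal F,\ x\in B.$$
By (1), any union of sound families is sound. So each context $E$ has a largest sound family $\mathcal F(E)$ whose starting sets belong to $E$. If $J(S)<\infty$, then $(\{x_0\},S)\in\mathcal F(E_0)$.

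The residual of a plan after a possible history $h$ is $(f_h(B),\pi^h)$. Let $\mathcal R(E)$ be the family of residuals of plans in $\mathcal F(E)$ after histories without ticks, including the empty history. Let $\mathcal R_a(E)$ be the family of residuals after histories whose only tick is a final step with event $a$.

The family $\mathcal R_a(E)$ is sound. Indeed, take a path of $L(\mathcal F(E))$ with observation $a\beta$. Its suffix after the first $a$ belongs to $L(\mathcal R_a(E))$. Hence
$$\mathrm{Cost}_{L(\mathcal R_a(E))}(\beta)\le \mathrm{Cost}_{L(\mathcal F(E))}(a\beta).$$
Each state of $f_h(B)$ is reached along $h$ with positive probability from some state of $B$. Conditioning on that event leaves the expectation of the right side finite.

Define
$$T(E)=\{(B,\gamma):\text{some }(B,\pi)\in\mathcal R(E)\text{ issues }\gamma\text{ first with positive probability}\}.$$
Then $E\cdot a$ is exactly the set of starting sets of $\mathcal R_a(E)$. By maximality,
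$$\mathcal R_a(E)\subseteq\mathcal F(E\cdot a).\tag{4}$$
We establish three facts by induction.

*(a) Every $(B,\pi)\in\mathcal R(E)$ obeys $T$ from $(E,B)$.* Its first decision is allowed. After a step that is not a tick, its residual lies in $\mathcal R(E)$. After a tick $a$, its residual lies in $\mathcal R(E\cdot a)$ by (4). In particular, every finite-cost supervisor obeys $T$.

*(b) Every reachable node $(E,B)$ has a plan $(B,\pi)\in\mathcal R(E)$.* This holds initially because $J^*<\infty$. Each allowed decision is used by such a plan, and the residual of that plan serves for the successor node. In particular, $T$ is total.

*(c) If $E=E_0\cdot\alpha$ and $B\in E$, then $(E,B)$ is reached by an allowed history whose intruder observation is $\alpha$.* This is clear for empty $\alpha$. Each member of $E\cdot a$ is reached by a plan of $\mathcal F(E)$ from a member of $E$, and that plan obeys $T$ by (a).

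It remains to prove validity. Take a reachable guard state, with node $(E,B)$, reached with intruder observation $\alpha$. By (a) and (c), every path in $L(\mathcal F(E))$ can be prefixed by a string with observation $\alpha$ to give a path in $L_T$. Therefore, on an observation $\alpha\beta$, the instants from $|\alpha|$ onward cost at most $\mathrm{Cost}_{L(\mathcal F(E))}(\beta)$ with respect to $L_T$.

Now use the plan given by (b). It obeys $T$, and it is the residual of a plan of $\mathcal F(E)$ after a history without ticks. By soundness and conditioning, $\mathrm{Cost}_{L(\mathcal F(E))}$ has finite expectation under it from every $x\in B$. Hence the guard state lies in $W_0$. ∎

### C. Supervisor Synthesis Algorithm

For a valid table, take $\Phi$ and $H$ from Lemma 1 and define the *exploring strategy* as follows. Before each step it tosses a fair coin. On heads it draws an allowed decision uniformly. On tails it switches permanently to $\Phi$, started at $(q,\emptyset,\emptyset)$. Validity makes this switch possible at every reachable $q$.

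The path set of this strategy is $L_T$. It explores for one step on average, so its expected charge is at most $C(0)(1+H)$.

**Algorithm 1.**

1. Enumerate the valid tables. If there is none, report $J^*=\infty$.
2. Apply Proposition 1 to each $R_T$ with precision $\varepsilon/2$, obtaining a strategy $\pi_T$ and a bound $u_T$. Report $J^*=0$ exactly when some $V(T)=0$.
3. Choose $T$ with least $u_T$, and put $\eta=\min\{1/2,\ \varepsilon/(2C(0)(1+H))\}$.
4. Return $u_T$ and the supervisor that tosses one private coin at the start. It runs the exploring strategy with probability $\eta$, and $\pi_T$ otherwise.

**Theorem 2.** If $\Sigma_a\subseteq\Sigma_o$, Algorithm 1 solves Problem 1 for randomized supervisors. Moreover,
$$J^*=\min\{V(T):T\text{ valid}\},\qquad\min\emptyset=\infty.$$

*Proof.* Let $T$ be any valid table, and build $S$ from it as in steps 3 and 4. This supervisor is finite-state, and $L(S)=L_T$ because $\eta>0$. So its true expected cost equals its expected charge in $R_T$:
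$$J(S)\le u_T+\eta C(0)(1+H)\le V(T)+\varepsilon.$$
Letting $\varepsilon\to0$ gives $J^*\le V(T)<\infty$.

Conversely, suppose $J(S')<\infty$, and take the table $T$ of Proposition 2. Then $S'$ obeys $T$ and $L(S')\subseteq L_T$. By (1),
$$J(S')\ge\mathbb E_{S'}[\mathrm{Cost}_{L_T}]\ge V(T).$$
This proves the formula. The least $u_T$ lies in $[J^*,J^*+\varepsilon/2]$, so the returned supervisor costs at most $J^*+\varepsilon$. ∎

**Remark 1.** Goodness and validity use only $K$ and the transition structure. Thus, in Theorems 1 and 2, finiteness of $J^*$ depends neither on the weights nor on the positive values of $C$.

## VI. Undecidability of the Remaining Cases

### A. Choices and Tokens

The next two reductions use plants of a common form. All weights are 1. One event $b$ is seen by the supervisor only, and it occurs at most once in a run. The controllable events are written $u_j$ and are seen by neither party. All other events are *public*, that is, seen by both. Thus $\Sigma_o=\Sigma_a\cup\{b\}$.

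A *base state* $y$ may offer some *options*. If it offers $j$, then $u_j$ leads to an *option state* $(y,j)$. From there, every $u_{j'}$ with $j'\ne j$ leads to a secret trap. The trap has a self-loop labeled by a public event used nowhere else.

A supervisor that can reach the trap violates opacity and has infinite expected cost. We may therefore restrict attention to supervisors that avoid it. Each of their decisions selects at most one offered option.

Fix a deterministic supervisor and a public word. A *token* is a supervisor observation consistent with that word. It is determined by the position of $b$, if $b$ occurs. In both reductions, the base state entered after a public event or $b$ is determined by the previous base state, the selected option and that event. So each token has at most one base state and at most one selected option. A token with no base state is *dead*.

### B. Infinite-Step Opacity

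By Berger's theorem [16], it is undecidable whether a finite set of Wang tiles tiles the plane. By compactness, if it does not, then some $m\times m$ square cannot be tiled.

**Theorem 3.** For plants with $\Sigma_o=\Sigma_a\cup\{b\}$, it is undecidable whether a deterministic supervisor enforces infinite-step opacity. If $C$ is positive everywhere, no algorithm distinguishes $J^*=0$ from $J^*=\infty$ for deterministic supervisors on these plants.

*Proof.* Let $\Theta$ be a tile set. Apart from the trap event, the public events are $r$ and the *tests* $(\rho,P,P')$. Here $\rho\in\mathbb Z_3$ and $P,P'\subseteq\Theta$, and no tile of $P$ may stand immediately to the left of a tile of $P'$. Tests divide an observation into *episodes*. We number the instants of an episode by $n=0,1,\dots$, counting occurrences of $r$.

There are three kinds of base states.

- The *sink* is secret and has self-loops on $r$ and on all tests.
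- The *clock* stores $n\bmod3$ and $\min(n,2)$. It is the initial state, with $n=0$. The event $r$ increments $n$, and every test resets it. The clock is non-secret exactly when $n\le1$. The event $b$ leads to the sink if $n=0$, and starts column $n$ otherwise.
- A *column* stores its index modulo 3, its age truncated at 2, and its previous tile. It offers the tiles that fit above the previous one; a new column has age 0 and offers all tiles. Its base and option states are non-secret exactly when its age is at most 1.

Public events leave a column only from its option states. The event $r$ stores the selected tile and increases the age. A test $(\rho,P,P')$ is undefined if the column has index $\rho$ and tile in $P$, or index $\rho+1$ and tile in $P'$. Otherwise the test leads to the sink.

The clock follows every word of $r$'s and tests, so instants 0 and 1 of an episode are never revealed. At instant $i+1\ge2$, only columns $i$ and $i+1$ are non-secret. That instant is therefore revealed exactly when both of these tokens are dead.

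Suppose $\theta$ tiles the plane. Let column $i$ select $\theta(i,n)$ at instant $n$. This is a deterministic supervisor, since it observes $i$ and $n$. No column dies on $r$. A test can kill two adjacent columns only if their indices are $\rho,\rho+1$ and their tiles are incompatible. So at least one reaches the sink and survives forever. The closed loop is infinite-step opaque and has cost 0.

Suppose instead that no $m\times m$ square can be tiled. Fix a deterministic supervisor avoiding the trap, and fix the public word preceding an episode. Continue that word by $r^{2m}$. There must be $1\le i<k\le2m$ such that, at instant $k$, one of columns $i,i+1$ has no tile or their tiles are incompatible. Otherwise columns $1,\dots,m$ at instants $m+1,\dots,2m$ would tile a square.

Let $P$ and $P'$ be the empty or singleton sets of tiles selected by these two columns at instant $k$. The word $r^k$ followed by the test $(i\bmod3,P,P')$ kills both. It reveals instant $i+1$ with delay at most $2m$, so opacity fails.

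With positive probability the actual run begins with $b$ and enters the sink. It then emits independent uniform letters from the $\ell$ self-loops there. Each of its infinitely many episodes costs at least $C(2m)$ with conditional probability at least $\ell^{-(2m+1)}$. If $C(2m)>0$, the expected cost is infinite. ∎

**Remark 2.** The difficulty comes entirely from determinism. We may assume that every tile fits above some tile and that some pair fits horizontally. Selecting one tile uniformly at random then keeps every tile possible in every column. No test has $P=P'=\Theta$, so this memoryless randomized supervisor enforces infinite-step opacity on all these instances.

### C. Finite Cost for Deterministic Supervisors

The next reduction uses only immediate revelations, so it also covers the vanishing cost functions of [1].

**Theorem 4.** For every $C$ as in Section III and plants with $\Sigma_o=\Sigma_a\cup\{b\}$, it is undecidable whether some deterministic supervisor has finite expected cost. The same holds for finite worst-case cost.

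*Proof.* It is undecidable whether a two-counter machine $M_0$ halts from zero counters [21]. Build a machine $M$ that simulates $M_0$ and increments a third counter after every instruction. When $M_0$ halts, $M$ empties its three counters in turn and restarts.

If $M_0$ halts, the run of $M$ from zero is infinite and bounded. Conversely, an infinite bounded run of $M$ from any configuration must complete the emptying phase infinitely often. It then contains a halting computation of $M_0$ from zero.

*The plant.* Add a reserve counter 0. Give each transition of $M$ a source and a target counter:

- $(0,c)$ for an increment of $c$;
- $(c,0)$ for a decrement of $c$;
- $(0,0)$ for a zero test of $c$, which is said to *clear* $c$.

The *instructions* are these transitions and a letter $\mathsf{pay}$, which has target 0 and no source. Apart from the trap event, the public events are the instructions and an idle event $z$.

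Each instruction $\iota$ has two options, $\iota$ and $\bar\iota$. At either option state, the available public events are $\iota$ and $z$. The event $z$ is also available at the base state, with the same successor. In the table, $s$ ranges over control states of $M$ and $c$ over counters.

| Base state | Offered options and successor on $\iota$ | Successor on $z$ |
|---|---|---|
| driver $d_s$ or $d'_s$ | a transition $\iota$ from $s$ to $s'$, to $d_{s'}$; $\mathsf{pay}$, to $d_s$ | $d'_s$ |
| generator $g$ or $g_c$ | any $\iota$, to $g_{\mathrm{target}(\iota)}$ | $g$ |
| counter $k_c$ | any $\iota$ not clearing $c$, to $k_c$; $\bar\iota$ if $\iota$ has source $c$, to $v$ | $k_c$ |
| spent $v$ or $v'$ | any $\iota$, to $v'$ | $v'$ |

The event $b$ leads from $g_c$ to $k_c$. The initial state behaves like $g$, and $b$ leads from it to the driver in the initial control state. The only non-secret states are $v$ and the option states of the $d'_s$.

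There is only one driver token. An instant following $z$ is revealed immediately unless this token selects an option. An instant following an instruction is revealed immediately unless some token has just moved to $v$. In particular, $\mathsf{pay}$ always causes a revelation.

*Suppose $M_0$ halts.* Let $m$ bound the sum of the counters along the run of $M$. Use the instruction sequence consisting of $\mathsf{pay}^{m+1}$ followed by that run. Every token selects the next instruction $\iota$, except that the oldest token in its source counter selects $\bar\iota$. Each token's choice is determined by its observation, so this defines a deterministic supervisor.

The numbers of tokens at $k_1,k_2,k_3$ equal the counters of $M$, and the required source token always exists. The driver and all spent tokens survive along every resulting public word. So only instant 0 and the instants following $\mathsf{pay}$ are revealed. Every run costs at most $(m+2)C(0)$.

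*Suppose some deterministic supervisor has finite expected cost.* Condition on the positive-probability event that the actual run enters the driver. This run is infinite, and almost surely only finitely many of its instants are revealed immediately.

Whenever the driver selects an option, the next public event is an instruction with probability $1/4$. It selects one after all but finitely many occurrences of $z$. So almost surely infinitely many instructions occur. Fix a public word with both properties. Its machine transitions form a path in the control graph of $M$.

Let $n_c$ be the number of tokens at $k_c$ in a given instant, including any token born in that instant. The event $z$ leaves these numbers unchanged. From some point on, $\mathsf{pay}$ does not occur, and every instruction spends at least one token from its source. It also creates at most one token at its target and kills all tokens of a cleared counter.

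Thus $\sum_cn_c$ is eventually non-increasing, hence eventually constant. From then on, every instruction spends exactly one token, creates exactly one, and loses no other. In particular, each cleared counter is already empty. The triples $(n_1,n_2,n_3)$ form an infinite bounded run of $M$, so $M_0$ halts.

Finite worst-case cost implies finite expected cost, so both properties are equivalent to the halting of $M_0$. ∎

### D. An Intruder with Additional Observations

It is undecidable whether a rational probabilistic automaton accepts some word with probability greater than $1/2$ [18], [19]. We adapt the two-branch construction of [18].

**Theorem 5.** For every $C$ as in Section III, finiteness of $J^*$ is undecidable when $\Sigma_o\subsetneq\Sigma_a$, and also when the two sets are incomparable. This holds for deterministic and for randomized supervisors.

*Proof.* Let $\mathcal A$ be a probabilistic automaton. The *actions* are its letters and two more, $\mathsf{trial}$ and $\mathsf{block}$. A fair hidden coin first selects mode 1 or 2. Both modes simulate $\mathcal A$. The action $\mathsf{trial}$ notes acceptance or rejection and restarts $\mathcal A$. The action $\mathsf{block}$ ends the current block of trials and also restarts $\mathcal A$.

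- In mode 1, if all trials of the block accepted, the plant moves with probability $1/2$ to an absorbing non-secret part. All other states of this mode are secret.
- In mode 2, if all trials of the block rejected, the next block starts in a secret copy of its usual state. All other states of this mode are non-secret.

Actions are controllable and belong to $\Sigma_o$. Every main state, including the absorbing one, has all actions and an uncontrollable self-loop $z\in\Sigma_o$, each of weight 1. Random moves take place at intermediate states, through distinct uncontrollable events outside $\Sigma_o$. The supervisor's observation is therefore infinite and independent of the hidden random moves.

Take $\Sigma_a=\Sigma$. The intruder knows the state, so the cost is $C(0)$ times the number of instants spent at secret states.

Condition on the supervisor's observation. Let $a_k$ and $r_k$ be the probabilities that all trials of block $k$ accept and reject, respectively. If no word is accepted with probability above $1/2$, then $a_k\le r_k$. If $\sum a_k<\infty$, which includes the case of finitely many blocks, then $\prod(1-a_k/2)>0$. Mode 1 then stays secret forever with positive probability. Otherwise $\sum r_k=\infty$, and mode 2 has infinite expected cost. So every supervisor has $J=\infty$.

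Suppose a word $w$ is accepted with probability $\xi>1/2$. Enable one action at a time, and let block $k$ consist of $\lceil\log_2k\rceil$ trials of $w$. Then $\sum r_k<\infty$ because $2(1-\xi)<1$, so mode 2 has finite expected cost.

Also $a_k\ge\xi k^{-\rho}$, where $\rho=-\log_2\xi<1$. Mode 1 reaches block $k$ unabsorbed with probability $O(\exp(-ck^{1-\rho}))$ for some $c>0$. That block lasts $O(1+\log k)$ events on average. Hence $J<\infty$.

Adding an unused event to $\Sigma_o$ alone gives the incomparable case. ∎

## VII. Conclusion

We have classified the expected secret-revelation cost problem by the relation between the two observations. It is solvable for randomized supervisors exactly when the supervisor sees all that the intruder sees. For deterministic supervisors, it is solvable exactly when both see the same events. Both problems solved in [1] become undecidable when one event is hidden from the intruder.

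We give no complexity bound for Algorithm 1. We also do not settle whether, in the undecidable cases, the optimum can be approximated under a promise that it is finite. The qualitative current-state problem with incomparable observations, discussed in [8], is a separate question.
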